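# The Lai–Wei Condition Identifies Generic Deep ReLU Networks with Gaussian Unit Noise from One Saturated Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive identification of a feedforward ReLU network, of any depth and width, in which each unit has its own standard Gaussian noise. The hidden units are never observed. The scalar output is read through a saturating sensor whose linear range has positive length, and the bounded inputs may come from arbitrary feedback. We assume that the parameter lies in a known cube and that the weights between units avoid an explicit set of measure zero. Up to relabeling of hidden units, we prove the following. (i) The output distribution at any single input determines all weights between units and the input drive of every unit. (ii) A recursive two-step algorithm has regret $O(\log n)$ and estimates the weights between units with squared error $O(\log n/n)$, without any excitation. It estimates the input weights with squared error $O(\log\lambda_{\max}/\lambda_{\min})$, where the eigenvalues are those of the Gram matrix of the raw inputs. Thus the excitation condition of linear least squares identifies the whole network. (iii) If $\log^2n=o(\lambda_{\min})$ and the information matrix has a deterministic normalization, a variant is asymptotically normal with inverse Fisher covariance. The constants are not explicit, and the computational cost is exponential in the number of parameters.

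## I. Introduction

A basic question in adaptive identification is how much excitation the data must carry when they are generated by feedback. For linear regression, Lai and Wei [2] showed that least squares is strongly consistent if
$$\log\lambda_{\max}(n)=o(\lambda_{\min}(n)),\tag{1}$$
where $\lambda_{\max}(n)$ and $\lambda_{\min}(n)$ are the extreme eigenvalues of the Gram matrix of the regressors. This is far weaker than persistent excitation (PE). Zhang and Guo [1] showed that (1) also suffices for one saturated unit $y=S(\phi^\top\theta+e)$, a model that includes the noisy ReLU neuron. They asked for globally convergent adaptive algorithms and error bounds for multi-layer networks. We answer this question for networks of noisy ReLU neurons. Two lines of work bear on it.

First, the theory under (1) covers generalized linear models [3], binary sensors [4] and saturated sensors [1], [5]. In all of these the output depends on a single linear function of the regressor. Lai [6] treats general nonlinear stochastic regression, under conditions on the nonlinear regression function and its derivatives along the data. Recent work on nonlinearly parameterized systems [7], [8] is directed at stability and tracking.

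Second, much is known about recovering a network from the function it computes [9]–[12]. These results use the function on an open set of inputs, which a feedback loop need not visit. Networks of noisy rectified units go back to Hinton and Ghahramani [13]. Recovery from a distribution has been studied for one-layer networks with vector outputs [14], and for deep generative models under injectivity assumptions [15]. To our knowledge, no earlier result identifies a deep network from one output under a condition on the Gram matrix of its inputs.

Such a result looks impossible at first. PE allows the input in $\mathbb R^d$ to take only $d$ values, and $d$ mean responses cannot determine a large network. If the hidden units are noiseless, this obstruction is real (Example 2). In the model of [1], however, noise enters before the nonlinearity. When every unit has this form, the noise drives the network through all its activation patterns at every input. We show that the output distribution retains enough of this information. The contributions are as follows.

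- For generic weights, the output distribution on any interval, at any one input, determines the wiring among graphs of no greater complexity. It also determines the weights between units and the input drives, and its derivative in these quantities is injective.
- A recursive algorithm converges globally under (1), and has logarithmic regret without excitation. A finite-sample bound holds uniformly over feedback laws.
- A scoring variant is asymptotically normal with inverse Fisher covariance, under conditions of the kind used for normality in [1].

The proofs borrow several ideas. Differential equations linking Gaussian integrals over the faces of an orthant appear in [16]. Lemma 2 adapts the proof of independence of iterated integrals in [17]. Recovering the coordinates of a cube from parallel edges is classical [18]. The algorithm combines the two-step design and Lyapunov analysis of [1], [4], [5] with multiple models [19] and exponential weights [20].

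Section II formulates the problem, Section III states the results, and Section IV proves them. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

The network has an output unit $0$ and hidden units $H=\{1,\dots,N\}$. Its graph $\mathcal E$ has edges $j\to i$ only for $j>i$, and every hidden unit has a path to $0$. The edge $j\to i$ has weight $a_{ij}$, and $a_{ij}=0$ if there is no such edge. The system is
$$z_{i,k+1}=\phi_k^\top b_i+\sum_{j>i}a_{ij}z_{j,k+1}^++e_{i,k+1},\qquad y_{k+1}=S_k(z_{0,k+1}),\tag{2}$$
where $x^+=\max(x,0)$ and
$$S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases}$$
Only $\phi_k\in\mathbb R^d$, $S_k$ and $y_{k+1}$ are observed. The unknown parameter is $\theta=(a,b_0,\dots,b_N)$, where $a$ lists the edge weights. The model includes layered networks, with or without skip connections.

### A. Notations and Assumptions

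**Notations.** Let $\{\mathcal F_k\}$ be a filtration and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Write $\|x\|_Q^2=x^\top Qx$. The extreme eigenvalues of $\Lambda_n=I+\sum_{k<n}\phi_k\phi_k^\top$ are $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$.

At a fixed input, the network is described by $\xi=(a,\mu)$, where $\mu_i=\phi^\top b_i$ is the *input drive* of unit $i$. The vector $z=(z_0,\dots,z_N)$ then has density
$$p(z;\xi)=(2\pi)^{-(N+1)/2}\exp\Big\{-\tfrac12\sum_i\Big(z_i-\mu_i-\sum_ja_{ij}z_j^+\Big)^2\Big\}.$$
Let $F(x;\xi)$ be the distribution function of $z_0$. The value of $\xi$ at time $k$ is
$$\xi_k=\Phi_k^\top\theta,\qquad \Phi_k=\operatorname{diag}(I,\ I_{N+1}\otimes\phi_k).$$

For $A\subseteq H$, the *linear network* $A$ is $z_i=\mu_i+\sum_{j\in A}a_{ij}z_j+e_i$, $0\le i\le N$, with $e\sim N(0,I)$. Let $m_A$ and $v_A$ be the mean and variance of its output $z_0$. Let $[A]$ be the set of units of $A$ that have a path to $0$ inside $A\cup\{0\}$, and put
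$$\mathcal R=\{R\subseteq H:[R]=R\}.$$
This family is closed under unions. It contains $H_i=\{1,\dots,i\}$ for $0\le i\le N$, and it is closed under intersection with $H_i$.

A *pair* is $(T,j)$ with $j\in T\in\mathcal R$. Put $T^j=[T\setminus\{j\}]$, and let $v_{T,j}=\operatorname{Var}(z_0\mid z_j)$ in the linear network $T$. The pair is *linked* if some unit of $T^j$ has a path to $j$ inside $T$, and *plain* otherwise.

**Definition 1.** The weight vector $a$ is *regular* if the numbers
$$v_R\ \ (R\in\mathcal R),\qquad v_{T,j}\ \ ((T,j)\text{ linked})\tag{3}$$
are pairwise distinct. The length $\nu(\mathcal E)$ of this list is the *complexity* of the graph.

The numbers (3) are rational functions of $a$ and do not involve $\mu$.

**Lemma 1.** For every graph, the non-regular weight vectors form a proper algebraic set, which has Lebesgue measure zero. A regular weight vector is nonzero on every edge.

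An automorphism of $\mathcal E$ relabels the hidden units without changing the output law. Fix an ordering of $\mathcal R$. Let $\operatorname{can}(\theta)$, or $\operatorname{can}(\xi)$, be the relabeled copy whose list $(v_R)_{R\in\mathcal R}$ is lexicographically smallest, with ties broken by a fixed ordering of the automorphisms. We name the hidden units so that $\theta=\operatorname{can}(\theta)$.

In the following assumptions, $B$ and $\delta$ are positive constants.

**Assumption 1.** The regressor $\phi_k$ is $\mathcal F_k$-measurable, its first component is $1$, and $\|\phi_k\|\le B$. The parameter $\theta$ lies in a known cube $D=[-D_0,D_0]^{\dim\theta}$, and $a$ is regular.

**Assumption 2.** The thresholds are $\mathcal F_k$-measurable, with $l_k-B\le L_k\le l_k$ and $u_k\le U_k\le u_k+B$. The values $l_k=-\infty$ and $u_k=\infty$ are allowed. We know $\delta$ and an $\mathcal F_k$-measurable $\tau_k$ such that
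$$|\tau_k|\le B,\qquad l_k<\tau_k<\tau_k+\delta<u_k .$$

**Assumption 3.** The vector $(e_{i,k+1})_{i=0}^N$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and distributed as $N(0,I)$.

**Remark 1.** The constant component of $\phi_k$ supplies the biases and gives $n+1\le\lambda_{\max}(n)\le1+B^2n$. Other known positive noise variances reduce to Assumption 3 by rescaling the units.

### B. Algorithm

We fit the conditional distribution function on the linear range of the sensor. Define two elements of $L^2[0,1]$ by
$$Y_{k+1}(x)=\mathbf 1\{y_{k+1}\le\tau_k+\delta x\},\qquad G_k(\xi)(x)=F(\tau_k+\delta x;\xi).$$
By Assumptions 2 and 3,
$$Y_{k+1}=G_k(\xi_k)+w_{k+1},\qquad \mathbb E_kw_{k+1}=0,\qquad\|w_{k+1}\|\le1.$$
We write $G_k'$ for the derivative in $\xi$ and $X^*$ for the adjoint of $X$. Let $g_k(\xi)$ be the gradient of the conditional log-likelihood of $y_{k+1}$, and let $\mathcal I_k(\xi)$ be its Fisher information matrix.

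Enumerate the closed dyadic subcubes of $D$ as $D_1,D_2,\dots$. Choose weights $\pi_0^r>0$ with sum $1$, and start times $0=n_1\le n_2\le\cdots$ tending to infinity.

**Algorithm 1.**

**Step 1 (preliminary estimate).** For $k<n_r$, put $\theta_k^r=\theta_k^1$. Start model $r$ at time $n_r$ from the center of $D_r$, with $P^r_{n_r}=I$. For $k\ge n_r$, compute
$$\begin{aligned}X_k^r&=G_k'(\Phi_k^\top\theta_k^r)\Phi_k^\top,\qquad (P_{k+1}^r)^{-1}=(P_k^r)^{-1}+(X_k^r)^*X_k^r,\\ \theta_{k+1}^r&=\Pi\big\{\theta_k^r+P_{k+1}^r(X_k^r)^*[Y_{k+1}-G_k(\Phi_k^\top\theta_k^r)]\big\},\end{aligned}$$
where $\Pi$ projects onto $D_r$ in the norm of $(P_{k+1}^r)^{-1}$. With the weights normalized to sum to $1$, set
$$\pi_{k+1}^r\propto\pi_k^re^{-\|Y_{k+1}-G_k(\Phi_k^\top\theta_k^r)\|^2/4},\qquad \bar\xi_k=\sum_r\pi_k^r\operatorname{can}(\Phi_k^\top\theta_k^r).$$

**Step 2 (final estimate).** From $\hat\theta_0=0$ and $\Gamma_0=I$, compute
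$$\Gamma_{k+1}=\Gamma_k+\Phi_kW_k\Phi_k^\top,\qquad \hat\theta_{k+1}=\hat\theta_k+\Gamma_{k+1}^{-1}\Phi_k\big[W_k(\bar\xi_k-\Phi_k^\top\hat\theta_k)+h_k\big].$$
The *basic version* uses $W_k=I$ and $h_k=0$. The *scoring version* uses $W_k=\mathcal I_k(\bar\xi_k)$ and $h_k=g_k(\bar\xi_k)$, and its estimate is denoted by $\check\theta_k$.

**Remark 2.** No past data are stored. Models that have not started share the losses of model 1 and can be lumped with it, so the number of running models may grow as slowly as desired. The proofs use only one cube, which contains $\theta$ and has diameter below a threshold depending on $\mathcal E,a,D,B,\delta$. The results therefore also hold for a sufficiently fine finite grid of cubes, which gives a recursion of fixed dimension.

## III. Main Results

### A. Identifiability from one input

**Theorem 1.** Let $\xi=(a,\mu)$ be a network on $\mathcal E$, with $a$ regular and $\mu$ arbitrary. Let $J$ be a nonempty open interval.

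1. Let $\xi'$ be any network on a graph $\mathcal E'$ with $\nu(\mathcal E')\le\nu(\mathcal E)$. If $F(\cdot;\xi')=F(\cdot;\xi)$ on $J$, then a bijection of the hidden units carries $\mathcal E$ onto $\mathcal E'$ and $\xi$ to $\xi'$.
2. If the derivative of $F(x;\xi)$ in a direction $\dot\xi$ vanishes for all $x\in J$, then $\dot\xi=0$.

No value of $\mu$ is excluded. This matters because feedback could steer the input toward any exceptional value.

### B. Asymptotic error bounds

**Theorem 2.** Under Assumptions 1–3, the basic version satisfies, almost surely,
$$\|\hat a_n-a\|^2=O\Big(\frac{\log n}{n}\Big),\qquad \sum_{i=0}^N\|\hat b_{i,n}-b_i\|^2=O\Big(\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}\Big).$$
In particular, $\hat\theta_n\to\theta$ almost surely on the event that (1) holds.

The second rate is the one obtained in [2] for linear regression and in [1] for one unit. Depth and width affect only the constant.

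Define the adaptive predictor $\hat y_{k+1}=\int S_k(z_0)p(z;\bar\xi_k)\,dz$.

**Theorem 3.** Under Assumptions 1–3, and with no excitation condition, almost surely
$$\sum_{k<n}(\mathbb E_ky_{k+1}-\hat y_{k+1})^2+\sum_{k<n}\operatorname{KL}\big(p(\cdot;\xi_k)\,\|\,p(\cdot;\bar\xi_k)\big)=O(\log n).$$

The Kullback–Leibler divergences here concern the joint law of all units, including the hidden ones.

**Corollary 1.** Let Assumptions 1–3 hold, and let $\mathcal E$ be an unknown member of a known finite list of non-isomorphic graphs. Run Step 1 for each graph $\mathcal E'$ in the list, and at time $n$ select a graph minimizing
$$\sum_{k<n}\|Y_{k+1}-G_k^{\mathcal E'}(\bar\xi_k^{\mathcal E'})\|^2+\nu(\mathcal E')n^{2/3}.$$
Almost surely, $\mathcal E$ is selected for all large $n$. No excitation is needed.

### C. Asymptotic normality

Let $Q_n=I+\sum_{k<n}\Phi_k\mathcal I_k(\xi_k)\Phi_k^\top$.

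**Theorem 4.** Let Assumptions 1–3 hold, and let $\log^2n=o(\lambda_{\min}(n))$ almost surely. Suppose that $\Delta_n^{-1}Q_n^{1/2}\to I$ in probability for some non-random invertible matrices $\Delta_n$. Then
$$Q_n^{1/2}(\check\theta_n-\theta)\xrightarrow{d}N(0,I).$$

**Remark 3.** For deterministic regressors and thresholds, one can take $\Delta_n=Q_n^{1/2}$. The matrix $Q_n-I$ is then the Fisher information of the data, so the limit law has the Cramér–Rao covariance.

### D. Non-asymptotic analysis

**Theorem 5.** Under Assumptions 1–3, there is a constant $C$ with the following property. For each $\alpha\in(0,1)$, with probability at least $1-\alpha$, the basic version satisfies
$$(n+1)\|\hat a_n-a\|^2+\sum_{i=0}^N\|\hat b_{i,n}-b_i\|_{\Lambda_n}^2\le C\log\frac{n+1}{\alpha}\qquad\text{for all }n\ge1.$$
The constant depends only on $\mathcal E,\theta,D,B,\delta$ and the design choices in Algorithm 1.

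The constant comes from a compactness argument, so Theorem 5 does not give a numerical confidence region.

## IV. Proofs of the Main Results

Below, $c$ and $C$ denote positive constants that do not depend on time, on $\alpha$ or on the feedback law. For $\xi$ in a bounded set, the triangular equations (2) give $\|e\|\le C(1+\|z\|)$ and $\|z\|\le C(1+\|e\|)$. Hence
$$C^{-1}e^{-C\|z\|^2}\le p(z;\xi)\le Ce^{-\|z\|^2/C},\qquad\|\nabla_\xi\log p\|+\|\nabla_\xi^2\log p\|\le C(1+\|z\|^2).\tag{4}$$
These bounds justify the differentiations under the integral sign.

### A. Proof of Lemma 1 and Theorem 1

In the linear network $A$ we have $z_0=\sum_ic_i^A(\mu_i+e_i)$. Here $c_0^A=1$, and $c_i^A$ is the sum of the weight products over paths from $i$ to $0$ inside $A\cup\{0\}$. Thus $z_0$ depends on $A$ only through $[A]$.

Fix a pair $(T,j)$. The variable $z_j$ is the same in the linear networks $T$ and $T\setminus\{j\}$, and their outputs differ by $c_j^Tz_j$. The coefficient $\beta_i$ of $e_i$ in $z_j$ is the sum of the weight products over paths from $i$ to $j$ inside $T$, with $\beta_j=1$. Put
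$$\zeta=\sum_i\beta_i^2\ge1,\qquad\gamma^-=\sum_{i\in T^j}c_i^{T^j}\beta_i,\qquad\gamma^+=\gamma^-+c_j^T\zeta .$$
These are the variance of $z_j$ and its covariances with the outputs of $T\setminus\{j\}$ and $T$, respectively. Therefore
$$v_{T,j}=v_T-(\gamma^+)^2/\zeta=v_{T^j}-(\gamma^-)^2/\zeta.\tag{5}$$
For a plain pair,
$$\gamma^-=0,\qquad v_{T,j}=v_{T^j},\qquad v_T-v_{T^j}=(c_j^T)^2\zeta.\tag{6}$$

*Proof of Lemma 1.* For the first claim it suffices to show that the functions (3) are distinct, since their denominators never vanish. Say that a function *uses* an edge if it depends on the weight of that edge.

The edges used by $v_R=\sum_i(c_i^R)^2$ have starting points forming exactly $R$, and they end in $R\cup\{0\}$.

Let $(T,j)$ be linked, so that $\gamma^->0$ when all weights are positive. By (5), the edges used by $v_{T,j}$ start in $T\setminus\{j\}$ and end in $T\cup\{0\}$. We check three facts.

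- *Some edge into $j$ is used.* Setting all such weights to zero makes $\gamma^-$ vanish and leaves $v_{T^j}$ unchanged.
- *Some edge out of each $i\in T^j$ is used.* The same substitution turns $v_{T,j}$ into $v_{T^j}$, which uses such an edge.
- *Some edge out of each other $i\in T\setminus\{j\}$ is used.* Such an $i$ has a path to $j$ inside $T$. Take positive weights and multiply those out of $i$ by $\lambda\in\mathbb R$. Then $v_{T^j}$ is unchanged, $\gamma^-$ is affine in $\lambda$ and not identically zero, and $\zeta$ has degree two. If $(\gamma^-)^2/\zeta$ were constant, $\zeta$ would have a real root, contrary to $\zeta\ge1$.

So the starting points form exactly $T\setminus\{j\}$, and $j$ is the only hidden end point that is not a starting point. The set of used edges thus distinguishes all the functions (3).

For the second claim, let an edge $i\to j$ have weight zero. If $j=0$, then $v_{\{i\}}=v_\emptyset$. Otherwise let $R$ be the set of hidden units on a path from $j$ to $0$, and let $T=R\cup\{i\}$. If $i$ has no other edge into $R\cup\{0\}$, then $v_T=v_R$. If it has one, then $(T,j)$ is linked and $\gamma^-=0$, so $v_{T,j}=v_{T^j}$. In every case $a$ is not regular. ∎

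We next expand the moment generating function of $z_0$ in iterated integrals. A *letter* is a polynomial $q(t)=mt+vt^2/2$, and $v$ is its *variance*. A *word* $\mathbf q=(q_1,\dots,q_r)$, $r\ge1$, is a sequence of letters with strictly decreasing variances. Its *tail* is $\mathbf q^-=(q_2,\dots,q_r)$. Define
$$E_{(q_1)}=e^{q_1},\qquad E_{\mathbf q}(t)=e^{q_1(t)}\int_0^te^{-q_1(x)}E_{\mathbf q^-}(x)\,dx\quad(r\ge2).$$
With $E_\emptyset=0$, we have $E_{\mathbf q}'=q_1'E_{\mathbf q}+E_{\mathbf q^-}$.

**Lemma 2.** The functions $E_{\mathbf q}$ are linearly independent over the rational functions of $t$.

*Proof.* Suppose that a finite set of words supports a nontrivial relation $\sum f_{\mathbf u}E_{\mathbf u}=0$. Close the set under nonempty tails, and order it so that shorter words come first. Choose a nontrivial relation whose largest word $\mathbf q$ is as small as possible, and normalize $f_{\mathbf q}=1$.

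Differentiate the relation and subtract $q_1'$ times the original. The result involves only words below $\mathbf q$, so it is trivial. Thus, for every $\mathbf u$,
$$f_{\mathbf u}'+(u_1'-q_1')f_{\mathbf u}+\sum_{\mathbf w:\,\mathbf w^-=\mathbf u}f_{\mathbf w}=0.\tag{7}$$
If $\mathbf u$ has the same length as $\mathbf q$, the sum vanishes. The logarithmic derivative of a nonzero rational function tends to zero at infinity, so $f_{\mathbf u}=0$ unless $u_1=q_1$.

If $\mathbf q$ has one letter, the relation now reads $e^{q_1}=0$, which is false. Otherwise, take $\mathbf u=\mathbf q^-$ in (7). Only $\mathbf w=\mathbf q$ contributes to the sum, so
$$f_{\mathbf u}'+(q_2'-q_1')f_{\mathbf u}=-1,$$
where $q_2'-q_1'$ has degree one. A pole of $f_{\mathbf u}$ would give an uncancelled pole of higher order in $f_{\mathbf u}'$, so $f_{\mathbf u}$ is a polynomial. But then the left side is either zero or of positive degree, a contradiction. ∎

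**Lemma 3.** For any network, regular or not, $M(t)=\mathbb Ee^{tz_0}$ is a unique finite real linear combination of the $E_{\mathbf q}$. Let $K(v)$ be the sum of the coefficients of the one-letter words of variance $v$. Let $K(v,\tilde v)$ be the corresponding sum for two-letter words with variances $(v,\tilde v)$.

There are positive numbers $\rho_R$ and $\rho_{T,j}$ such that the one-letter part of $M$ is $\sum_{R\in\mathcal R}\rho_Re^{m_Rt+v_Rt^2/2}$, and
$$K(v,\tilde v)=\sum_{(T,j):\,v_{T,j}=\tilde v}\rho_{T,j}\big(\gamma^+_{T,j}\mathbf 1\{v_T=v\}-\gamma^-_{T,j}\mathbf 1\{v_{T^j}=v\}\big).\tag{8}$$

*Proof.* For $s\in\{-1,0,1\}^H$, define the face
$$\Omega_s=\{z:\operatorname{sign}z_j=s_j,\ j\in H\},\qquad M_s(t)=\int_{\Omega_s}e^{tz_0}p(z;\xi)\,dz,$$
where the integral is over the free coordinates. Then $M$ is the sum of $M_s$ over the *orthants*, the faces with no zero entry. Let $s^j$ be $s$ with its $j$th entry replaced by zero.

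On the closure of $\Omega_s$, the density $p$ equals the Gaussian density $p_A$ of the linear network $A=\{j:s_j=1\}$. Let $\mathbb E_s$ and $\operatorname{Cov}_s$ refer to $p_A$ conditioned on $z_j=0$ for all $j$ with $s_j=0$. For an affine function $f$, on $\Omega_s$ we have
$$(f-\mathbb E_sf)p_A=-\sum_{j\text{ free}}\operatorname{Cov}_s(f,z_j)\,\partial_jp_A .$$
Integration by parts gives
$$\int_{\Omega_s}fe^{tz_0}p=\big(\mathbb E_sf+t\operatorname{Cov}_s(f,z_0)\big)M_s+\sum_{j\in H}s_j\operatorname{Cov}_s(f,z_j)M_{s^j}.\tag{9}$$

Let $q_s$ be the letter formed from the mean and variance of $z_0$ under $\mathbb E_s$, and let $\gamma_{s,j}=\operatorname{Cov}_s(z_0,z_j)$. Taking $f=z_0$ in (9) gives $M_s'=q_s'M_s+\sum_js_j\gamma_{s,j}M_{s^j}$. Hence
$$M_s(t)=M_s(0)e^{q_s(t)}+\sum_js_j\gamma_{s,j}\,e^{q_s(t)}\int_0^te^{-q_s}M_{s^j}.$$
Passing from $s$ to $s^j$ conditions further on $z_j=0$. This strictly lowers the variance of $z_0$ when $\gamma_{s,j}\ne0$. By induction on the number of nonzero entries, $M_s$ is therefore a real combination of the $E_{\mathbf q}$ with first letter $q_s$. Its part with at most two letters is
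$$M_s(0)E_{(q_s)}+\sum_{j:\,s_j\gamma_{s,j}\neq0}s_j\gamma_{s,j}M_{s^j}(0)E_{(q_s,q_{s^j})}.$$
Uniqueness follows from Lemma 2. Every $M_s(0)$ is positive, so summing over orthants gives the one-letter part.

For the two-letter part, take a face $s$ with a single zero, at $j$, and with positive set $A$. It borders the orthants with positive sets $A\cup\{j\}$ and $A$. Put $T=[A\cup\{j\}]$.

If $j\notin T$, then $(z_0,z_j)$ is the same in the two linear networks, and their contributions cancel.

If $j\in T$, then $[A]=T^j$, and every unit with a path to $j$ inside $A\cup\{j\}$ lies in $T$. So the two contributions are $\gamma^+_{T,j}M_s(0)$ at variances $(v_T,v_{T,j})$, and $-\gamma^-_{T,j}M_s(0)$ at variances $(v_{T^j},v_{T,j})$. Let $\rho_{T,j}$ be the sum of $M_s(0)$ over the faces giving $(T,j)$. It is positive because $A=T\setminus\{j\}$ gives such a face. This proves (8). ∎

*Proof of Theorem 1, part 1.* Let $\mathcal N$ be the standard normal distribution function. The variable $\tilde z=z_0-e_0$ is independent of $e_0$, so $F(x;\xi)=\mathbb E\,\mathcal N(x-\tilde z)$. This is entire in $x$, because $\mathcal N$ is bounded on horizontal strips. The two networks therefore have the same output law, and hence the same coefficients in Lemma 3.

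*Step 1: the second network is regular.* For the first network, $K(v_R)>0$ for every $R$. For a linked pair, regularity and (5) give $\gamma^\pm\ne0$. By (8), $K(v,v_{T,j})\ne0$ exactly when $v\in\{v_T,v_{T^j}\}$. Thus $\nu(\mathcal E)$ distinct numbers occur as arguments of nonzero values of $K$.

By Lemma 3 and (6), all these numbers belong to the list (3) of the second network. That list has length at most $\nu(\mathcal E)$, so its entries are distinct. The set $\{v:K(v)>0\}$ now defines a bijection $\Psi:\mathcal R\to\mathcal R'$ by $v'_{\Psi(R)}=v_R$.

*Step 2: $\Psi$ preserves cardinality and one-unit extensions.* In a regular network, write $T\succ R$ if $K(v_T,v_R)\ne0$. The sets $T^j$, $j\in T$, are distinct. Otherwise two different units would each lie on every path inside $T$ from the other to $0$, contradicting acyclicity. By (6) and (8),
$$T\succ R\iff R=T^j\text{ for a plain pair }(T,j),\tag{10}$$
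and in that case $K(v_T,v_R)$ has the sign of $c_j^T$.

If $j=\max T$, then $(T,j)$ is plain and $T^j=T\setminus\{j\}$. Thus $|T|$ is the largest number of steps in a $\succ$-chain starting at $T$. It follows that $\Psi$ preserves cardinality.

Two distinct sets $R_1,R_2\in\mathcal R$ equal $T$ and $T^j$, in some order, for a linked pair exactly when some $\tilde v$ satisfies
$$K(\tilde v)=0,\qquad K(v_{R_1},\tilde v)K(v_{R_2},\tilde v)\ne0 .$$
Together with (10), this shows that $K$ determines all the couples $\{T,T^j\}$. Those whose cardinalities differ by one are exactly the couples $\{R,R\cup\{j\}\}\subseteq\mathcal R$ with $j\notin R$. Regard these as the edges of a graph on $\mathcal R$, and give each the label $j$. Then $\Psi$ is an isomorphism between the graphs on $\mathcal R$ and $\mathcal R'$.

*Step 3: $\Psi$ comes from a relabeling.* Both graphs are subgraphs of cubes, so opposite edges of a 4-cycle have equal labels. Take two edges labeled $j$, with lower ends $R_1$ and $R_2$. Add the elements of $R_2\setminus R_1$, in increasing order, to both ends of the first edge. All resulting sets lie in $\mathcal R$, by its closure properties. We obtain a chain of 4-cycles from the first edge to the edge labeled $j$ with lower end $R_1\cup R_2$. The second edge is joined to this edge in the same way.

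So $\Psi$ maps all edges labeled $j$ to edges with a single label $\sigma(j)$. Every $j$ is a label, namely that of $\{H_{j-1},H_j\}$. Building $R$ from $\emptyset$ one unit at a time gives $\Psi(R)=\sigma(R)$. Since $\Psi$ preserves cardinality, $\Psi(H)=H'$ and $\sigma$ is a bijection. Rename the units of the second network so that $\sigma$ is the identity.

For each $j$, the relation $H_j\succ H_{j-1}$ now holds in both networks. By (10), the second network has no edge from $H_{j-1}$ into $j$. Its edges therefore also run from higher to lower indices.

*Step 4: reconstruction.* In either network, put $c_i=c_i^H$ and
$$\eta_{ij}=\sum_{l=0}^ia_{lj}c_l\quad(0\le i<j),\qquad\eta_{-1,j}=0.$$
Let $T=H_i\cup\{j\}$. If $T\notin\mathcal R$, then $j$ has no edge into $H_i\cup\{0\}$, and $\eta_{ij}=0$. If $T\in\mathcal R$, then $(T,j)$ is plain, $\zeta=1$ and $c_j^T=\eta_{ij}$. Hence
$$\eta_{ij}^2=v_T-v_{H_i}>0,\qquad\operatorname{sign}\eta_{ij}=\operatorname{sign}K(v_T,v_{H_i}).\tag{11}$$
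The two networks thus have the same $\eta_{ij}$. By Lemma 3 they also have the same $m_R$. Now $c_0=1$ and $c_j=\eta_{j-1,j}\ne0$, and
$$a_{ij}=\frac{\eta_{ij}-\eta_{i-1,j}}{c_i},\qquad\mu_0=m_\emptyset,\qquad\mu_j=\frac{m_{H_j}-m_{H_{j-1}}}{c_j}.\tag{12}$$
So the weights and input drives agree. Regular weights are nonzero on every edge, so the graphs agree too. ∎

*Proof of Theorem 1, part 2.* Let a dot denote the derivative along $\dot\xi$ with $e$ fixed. The map $\xi\mapsto z_0$ is locally Lipschitz with constant $C(1+\|e\|)$, and it is differentiable unless some hidden $z_j$ is zero. Dominated convergence gives
$$\dot F(x)=-\mathbb E[\dot z_0\,\mathcal N'(x-\tilde z)].$$
This is entire in $x$, so it vanishes everywhere. Integrating against $e^{tx}$ gives $\mathbb E[\dot z_0e^{tz_0}]=0$ for all $t$.

On the orthant $s$ with positive set $A$, we have $\dot z_0=f_s:=\dot m_A+\sum_i\dot c_i^Ae_i$. This is affine in $z$, with $\mathbb E_sf_s=\dot m_A$ and $\operatorname{Cov}_s(f_s,z_0)=\dot v_A/2$. Summing (9) over orthants yields
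$$0=\sum_s\big(\dot m_A+t\dot v_A/2\big)M_s+\sum_{s,j}s_j\operatorname{Cov}_s(f_s,z_j)M_{s^j}.$$
Expand this in words and apply Lemma 2. By regularity, the coefficient of $e^{m_Rt+v_Rt^2/2}$ gives
$$\rho_R\big(\dot m_R+t\dot v_R/2\big)+\kappa_R=0,$$
where the constant $\kappa_R$ comes from the second sum. Thus $\dot v_R=0$ for every $R$. By (11) and (12), $\dot\eta_{ij}=0$ and $\dot a=0$.

Each $f_s$ is now constant, so $\kappa_R=0$ and $\dot m_R=0$. Finally, (12) gives $\dot\mu=0$. ∎

### B. Proof of Theorems 2, 3, 5 and Corollary 1

Let $\mathcal K$ be a deterministic closed ball about the origin that contains $\Phi_k^\top D$ for all $k$. Let $\mathcal K_a$ be the set of its points whose weight vector is the true $a$.

**Lemma 4.** There are $c,\varepsilon>0$ such that, for all $k$, all $\xi\in\mathcal K_a$, all $\xi'\in\mathcal K$ and all $x$,
$$\|G_k'(\xi)x\|\ge c\|x\|,\qquad\|G_k(\xi')-G_k(\xi)\|\ge c\|\operatorname{can}(\xi')-\xi\|.\tag{13}$$
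If also $\|\xi'-\xi\|\le\varepsilon$, then
$$\|G_k(\xi)-G_k(\xi')-G_k'(\xi')(\xi-\xi')\|\le\tfrac14\|G_k'(\xi')(\xi-\xi')\|.\tag{14}$$

*Proof.* The map $G_k$ depends on $k$ only through $\tau_k\in[-B,B]$, and a shift of $\tau_k$ amounts to a shift of $\mu_0$. By (4), $G_k$ and $G_k'$ are jointly continuous in $(\tau_k,\xi)$, and the second derivative is uniformly bounded on $\mathcal K$. Part 2 of Theorem 1 and compactness give the first inequality in (13). For small $\varepsilon$, Taylor's formula then gives (14), as well as $\|G_k(\xi')-G_k(\xi)\|\ge c\|\xi'-\xi\|$ for $\|\xi'-\xi\|\le\varepsilon$.

For the second inequality in (13), we may replace $\xi'$ by $\operatorname{can}(\xi')$. It remains to bound $\|G_k(\xi')-G_k(\xi)\|$ away from zero when $\|\xi'-\xi\|\ge\varepsilon$ and $\xi'$ lies in the closure of $\operatorname{can}(\mathcal K)$. By compactness it suffices to show that this quantity does not vanish.

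If it did, Theorem 1 would give $\xi'=\sigma\xi$ for an automorphism $\sigma\ne\mathrm{id}$. Such a $\sigma$ moves some member of $\mathcal R$. For any $\xi''$, the lists $(v_R)$ of $\xi''$ and $\sigma^{-1}\xi''$ agree at the positions fixed by $\sigma$. At $\xi''=\xi'$, the second list is strictly smaller at the first moved position, because $a$ is regular and $\xi=\operatorname{can}(\xi)$. This remains true near $\xi'$. So $\xi'$ is not in the closure of $\operatorname{can}(\mathcal K)$, a contradiction. ∎

**Lemma 5.** With probability at least $1-\alpha$,
$$\sum_{k<n}\|\bar\xi_k-\xi_k\|^2\le C\log\frac{n+1}\alpha\qquad\text{for all }n\ge1.$$
In particular, the sum is $O(\log n)$ almost surely.

*Proof.* Write $\ell_n=\log((n+1)/\alpha)$. Define the prediction error and excess loss of model $r$ by
$$\psi_k^r=G_k(\xi_k)-G_k(\Phi_k^\top\theta_k^r),\qquad\mathcal L_k^r=\|\psi_k^r\|^2+2\langle\psi_k^r,w_{k+1}\rangle .$$
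Both $\|\psi_k^r\|$ and $\|\psi_k^r+w_{k+1}\|$ are at most $1$.

*One good model.* Fix $r$ such that $D_r$ contains $\theta$ and has diameter at most $\varepsilon/B$, and omit the superscript $r$. For $k\ge n_r$, put
$$V_k=\|\theta-\theta_k\|^2_{P_k^{-1}},\qquad f_k=X_k(\theta-\theta_k).$$
Since $\|\Phi_k\|\le B$, (14) gives $\|\psi_k-f_k\|\le\|f_k\|/4$. Projection onto $D_r$ does not increase the distance to $\theta$. Hence
$$\begin{aligned}V_{k+1}&\le V_k+\|f_k\|^2-2\langle f_k,\psi_k+w_{k+1}\rangle+\operatorname{tr}(P_{k+1}X_k^*X_k)\\&\le V_k-\tfrac12\|f_k\|^2-2\langle f_k,w_{k+1}\rangle+\log\frac{\det P_k}{\det P_{k+1}}.\end{aligned}$$
The last step uses $P_{k+1}X_k^*X_k=I-P_{k+1}P_k^{-1}$ and $1-x\le-\log x$.

The logarithms sum to at most $C\log(n+1)$, because $X_k$ is bounded. Apply Lemma A1 with $x_k=-2f_k$ and $\lambda=1/8$. Outside an event of probability $\alpha$, it gives $\sum_{n_r\le k<n}\|f_k\|^2\le C\ell_n$ for all $n$. The first $n_r$ steps contribute a constant, so $\sum_{k<n}\|\psi_k^r\|^2\le C\ell_n$. A second application, with $x_k=2\psi_k^r$ and $\lambda=1/2$, shows that outside an event of total probability at most $2\alpha$,
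$$\sum_{k<n}\mathcal L_k^r\le C\ell_n\qquad\text{for all }n\ge1.\tag{15}$$

*Aggregation.* Put
$$Z_n=\sum_r\pi_0^r\exp\Big(-\tfrac14\sum_{k<n}\mathcal L_k^r\Big),\qquad \bar d_k=\sum_r\pi_k^r\|\psi_k^r\|^2 .$$
Then $Z_{k+1}/Z_k=\sum_r\pi_k^re^{-\mathcal L_k^r/4}$. Hoeffding's lemma and $\|\psi_k^r\|\le1$ give
$$\mathbb E_ke^{-\mathcal L_k^r/4}\le e^{-\|\psi_k^r\|^2/8}\le1-\|\psi_k^r\|^2/9 .$$
Therefore $Z_n\exp(\sum_{k<n}\bar d_k/9)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\alpha$ with probability at least $1-\alpha$.

The term of the good model and (15) give $-\log Z_n\le C\ell_n$. Thus $\sum_{k<n}\bar d_k\le C\ell_n$ for all $n$, with probability at least $1-3\alpha$. Convexity and (13) give $\|\bar\xi_k-\xi_k\|^2\le\bar d_k/c^2$. Replacing $\alpha$ by $\alpha/3$ proves the bound, and letting $\alpha\to0$ proves the last claim. ∎

*Proof of Theorems 5 and 2.* In both versions, Step 2 gives
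$$\Gamma_n(\hat\theta_n-\theta)=-\theta+\sum_{k<n}\Phi_k\big[W_k(\bar\xi_k-\xi_k)+h_k\big].\tag{16}$$
In the basic version, take the inner product with $\hat\theta_n-\theta$. The Cauchy–Schwarz inequality yields
$$\|\hat\theta_n-\theta\|_{\Gamma_n}^2\le\|\theta\|^2+\sum_{k<n}\|\bar\xi_k-\xi_k\|^2 .$$
Here $\Gamma_n=\operatorname{diag}((n+1)I,\ I_{N+1}\otimes\Lambda_n)$, so Lemma 5 proves Theorem 5. Letting $\alpha\to0$ and using $\lambda_{\max}(n)\ge n+1$ proves Theorem 2. ∎

*Proof of Theorem 3.* Assumption 2 gives $|S_k(x)|\le|x|+3B$. By (4), the map $\xi\mapsto\int S_k(z_0)p(z;\xi)\,dz$ is Lipschitz on $\mathcal K$, uniformly in $k$. Also, $e_i$ is independent of $(z_j)_{j>i}$, so for $\xi,\bar\xi\in\mathcal K$,
$$\operatorname{KL}\big(p(\cdot;\xi)\|p(\cdot;\bar\xi)\big)=\tfrac12\sum_i\mathbb E_\xi\Big(\mu_i-\bar\mu_i+\sum_j(a_{ij}-\bar a_{ij})z_j^+\Big)^2\le C\|\xi-\bar\xi\|^2 .$$
Lemma 5 now bounds both sums. ∎

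*Proof of Corollary 1.* Put $\psi_k=G_k(\xi_k)-G_k^{\mathcal E'}(\bar\xi_k^{\mathcal E'})$, and subtract $\sum_{k<n}\|w_{k+1}\|^2$ from the criterion. By Lemma A2, what remains is
$$\sum_{k<n}\|\psi_k\|^2+\nu(\mathcal E')n^{2/3}+o(n^{2/3})\qquad\text{a.s.}$$
For $\mathcal E'=\mathcal E$, the sum is $O(\log n)$ by Lemma 5. Graphs of greater complexity are therefore eventually rejected. For any other graph $\mathcal E'\ne\mathcal E$, part 1 of Theorem 1 and compactness give $\|\psi_k\|\ge c$ for all $k$. Its sum grows linearly, so it is rejected too. ∎

### C. Proof of Theorem 4

*Bounds on the score.* Fix the thresholds at time $k$, and regard $g_k(\xi)$ as a function of $z_0$. Differentiating the likelihood gives
$$g_k=\mathbb E_\xi[\nabla\log p\mid y],\qquad\nabla g_k=\mathbb E_\xi[\nabla^2\log p\mid y]+\operatorname{Cov}_\xi(\nabla\log p\mid y).$$

We claim that the likelihood of $y=S_k(z_0)$ is at least $C^{-1}e^{-Cz_0^2}$ for $\xi\in\mathcal K$. In the linear range this follows directly from (4). If $z_0<l_k$, integrate (4) over $[l_k-1,l_k]\times[-1,1]^N$ and use $|l_k|\le B+|z_0|$. The case $z_0>u_k$ is symmetric.

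Split the integral defining $\mathbb E_\xi[\|z\|^4\mid y]$ at the radius $C_1(1+|z_0|)$. For large $C_1$, the upper bound in (4) and the claim make the outer part at most $C$. Hence, uniformly in $k$ and $\xi\in\mathcal K$,
$$\|g_k(\xi)\|+\|\nabla g_k(\xi)\|\le C(1+|z_0|)^4.\tag{17}$$

Put $\epsilon_k=\|\bar\xi_k-\xi_k\|$. From (4), (17) and $\mathcal I_k=\int g_kg_k^\top p$, we obtain
$$\|\mathcal I_k(\bar\xi_k)-\mathcal I_k(\xi_k)\|\le C\epsilon_k,\qquad\mathbb E_k\|g_k(\bar\xi_k)-g_k(\xi_k)\|^2\le C\epsilon_k^2.\tag{18}$$
The map $\xi\mapsto\int g_k(\bar\xi_k)p(z;\xi)\,dz$ vanishes at $\bar\xi_k$ and has derivative $\mathcal I_k(\bar\xi_k)$ there. Its second derivative is bounded. Thus
$$\mathbb E_kg_k(\bar\xi_k)=\mathcal I_k(\bar\xi_k)(\xi_k-\bar\xi_k)+O(\epsilon_k^2).\tag{19}$$
Finally, $G_k'(\xi_k)x=\mathbb E_k[Y_{k+1}g_k(\xi_k)^\top x]$. The Cauchy–Schwarz inequality and (13) give $\mathcal I_k(\xi_k)\ge cI$.

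*Linearization.* Since $\mathbb E_kg_k(\xi_k)=0$, the sum
$$\sum_{k<n}\Phi_k\big[g_k(\bar\xi_k)-\mathbb E_kg_k(\bar\xi_k)-g_k(\xi_k)\big]$$
is a martingale. By (18) and Lemma 5, its conditional variances sum to $O(\log n)$. By Lemma A2, it is $O(\log n)$ almost surely. Substituting (19) in (16) gives
$$\Gamma_n(\check\theta_n-\theta)=\sum_{k<n}\Phi_kg_k(\xi_k)+O(\log n)\qquad\text{a.s.}\tag{20}$$

Let $\chi_{k,n}=\operatorname{tr}(\Phi_k^\top Q_n^{-1}\Phi_k)$. Since $Q_n\ge c(I+\sum_{k<n}\Phi_k\Phi_k^\top)\ge c\lambda_{\min}(n)I$, we have
$$\sum_{k<n}\chi_{k,n}\le C,\qquad\max_{k<n}\chi_{k,n}\le C/\lambda_{\min}(n).$$
By (18), the Cauchy–Schwarz inequality and Lemma 5, almost surely
$$\|Q_n^{-1/2}\Gamma_nQ_n^{-1/2}-I\|\le C\sum_{k<n}\epsilon_k\chi_{k,n}=O\Big(\sqrt{\log n/\lambda_{\min}(n)}\Big)\to0 .$$
The remainder in (20) tends to zero after multiplication by $Q_n^{-1/2}$, because $\log^2n=o(\lambda_{\min}(n))$.

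*The main term.* The martingale differences $\Delta_n^{-1}\Phi_kg_k(\xi_k)$, $k<n$, have total conditional covariance $\Delta_n^{-1}(Q_n-I)\Delta_n^{-\top}$, which tends to $I$ in probability. By (17), their conditional third absolute moments sum to at most
$$C\|\Delta_n^{-1}Q_n^{1/2}\|^3\sum_{k<n}\chi_{k,n}^{3/2},$$
which tends to zero in probability. By Lemma A3, their sum converges in distribution to $N(0,I)$. Since $Q_n^{-1/2}\Delta_n\to I$ in probability, Slutsky's theorem completes the proof. ∎

## V. Examples

**Example 1 (regularity).** For the chain $N\to\cdots\to1\to0$, all pairs are plain, and $a$ is regular exactly when no weight is zero. For one hidden layer, all pairs are plain and $v_R=1+\sum_{j\in R}a_{0j}^2$. Regularity then means that the squared output weights have distinct subset sums.

In the next two examples, $\phi_k$ cycles through a basis of $\mathbb R^d$, so PE holds.

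**Example 2 (hidden noise and a linear range are needed).** Suppose that the hidden units are noiseless. At each of the $d$ inputs, $z_0$ is Gaussian with variance $1$. Whatever values are given to $a,b_1,\dots,b_N$, some $b_0\in\mathbb R^d$ reproduces the $d$ means, and hence the law of the data.

The same failure occurs with noisy hidden units and a binary sensor with a fixed threshold. At each input, the probability of the upper reading increases continuously from $0$ to $1$ with $\mu_0$, so $b_0$ can again match it.

**Example 3 (some regularity is needed).** Take $d\ge2$ and one hidden layer of two units with $a_{01}=a_{02}$. Exchange the values $\phi^\top b_1$ and $\phi^\top b_2$ at one basis input only. The law of the data is unchanged, but for generic $b_1,b_2$ the new parameter is not a relabeling of the old one.

## VI. Conclusion

For ReLU networks with Gaussian noise at every unit and regular weights, one saturated output with a linear range supports the same convergence rates as linear regression. With bounded inputs and a known parameter cube, the Lai–Wei condition gives global convergence under feedback. Prediction, and estimation of the weights between units, need no excitation.

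Several problems remain open. We have no explicit bound on the constants, which may be very large for deep networks. The algorithm evaluates $(N+1)$-dimensional integrals and uses exponentially many local models, so we make no claim of practicality for large networks. Non-Gaussian noise and two-sided saturation in the hidden units are not covered.

## Appendix

We use the following standard martingale results; see [20], [21].

**Lemma A1.** Let $x_k\in L^2[0,1]$ be $\mathcal F_k$-measurable, and let $\lambda>0$. Then
$$\mathbb E_ke^{\lambda\langle x_k,w_{k+1}\rangle}\le e^{\lambda^2\|x_k\|^2/2}$$
(Hoeffding's lemma). A nonnegative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$ (Ville's inequality). Consequently, with probability at least $1-\alpha$, for all $n$,
$$\sum_{k<n}\langle x_k,w_{k+1}\rangle\le\frac\lambda2\sum_{k<n}\|x_k\|^2+\frac1\lambda\log\frac1\alpha .$$

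**Lemma A2.** Let $M_n$ be a square-integrable martingale with predictable quadratic variation $\langle M\rangle_n$. For each $\beta>1/2$, $M_n=O(1+\langle M\rangle_n^\beta)$ almost surely.

**Lemma A3.** Consider an array of square-integrable vector martingale differences. Suppose that, along the rows, the conditional covariances sum to a matrix tending to $I$ in probability, and the conditional third absolute moments sum to a quantity tending to zero in probability. Then the row sums converge in distribution to $N(0,I)$.
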